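# Resample-smoothed Voronoi intensity estimators and rectifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resample-smoothed Voronoi estimator of the intensity of a point process needs only a metric and a reference measure, and it has been proposed for arbitrary metric spaces. We ask on which spaces it recovers the intensity, and find that the answer is governed by rectifiability. On every rectifiable space it is $L^1$-consistent for all positive integrable intensities, under a single variance condition on the point process. Conversely, suppose that a doubling space has a part which is purely unrectifiable or of non-integer dimension. Then, after an arbitrarily small bi-Lipschitz change of metric, the estimator is asymptotically biased even for a homogeneous Poisson process, however many thinnings are used. For a set of finite $s$-dimensional Hausdorff measure in a Euclidean space, or in any doubling space, consistency for all nearby metrics therefore holds if and only if $s$ is an integer and the set is $s$-rectifiable. On the Cantor set the estimator fails with the Euclidean metric itself.

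## 1 Introduction

Point patterns are observed on road networks, surfaces and other domains where kernel smoothing has to be redesigned case by case (see e.g. Ward et al. 2023). The Voronoi estimator (Ord 1978) avoids this, since it simply reports the reciprocal size of the cell containing a location. It is very noisy, and Moradi et al. (2019) proposed to average it over independent thinnings of the pattern. Their estimator makes sense on any metric space with a reference measure. Whether it estimates the intensity on such a space is a different matter.

The existing theory relies on symmetry or on a Euclidean or Riemannian structure. Barr and Schoenberg (2010) studied the bias of the unsmoothed estimator for planar Poisson processes. Moradi et al. (2019) proved unbiasedness for stationary processes on homogeneous spaces, and bounded the bias for Poisson processes in $\mathbb R^k$ under smoothness and moment assumptions. Limit theorems for Voronoi cells are given by Penrose (2007), Devroye et al. (2017) and Gibbs and Chen (2020) in $\mathbb R^k$, and by Calka et al. (2018) on manifolds. Polianskii et al. (2022) showed that an unsmoothed Voronoi density estimator converges weakly as a measure. We know of no published consistency theorem for the resample-smoothed estimator.

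Related methods suggest that the geometry should be irrelevant. Györfi and Weiss (2021) showed that averaging labels over random Voronoi cells is consistent in *every* separable metric space. Biscio and Lavancier (2025) obtained consistent intensity estimators by counting points in the cells of random partitions. A Voronoi cell of the thinned pattern, however, always contains exactly one of its points. All the information lies in the size of the cell, and this size reflects the geometry of the space as well as the intensity.

We determine when the geometry drops out. Theorem 1 gives consistency on all rectifiable spaces, without smoothness, mixing or Poisson assumptions. Theorem 2 shows that on unrectifiable spaces a bias persists for a typical metric in a class arbitrarily close to the given one. Together they characterise rectifiability by a statistical property (Theorem 3).

The idea behind the converse is as follows. An unrectifiable space has directions in which no curves run. In these directions the metric can be altered at ever smaller scales without the distortion accumulating. We use this freedom to make all distances between two small balls equal, so that the cells depend on how ties are broken. Since $v\mapsto1/v$ is strictly convex, at least one of four ways of breaking the ties produces a bias.

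Several ingredients are borrowed. The use of typical Lipschitz perturbations to detect unrectifiability, and the flattening argument behind Lemma 3, follow Bate (2020); see also Alberti and Marchese (2016) and the shortcut metrics of Le Donne et al. (2017). We use structure theorems of De Philippis and Rindler (2016), Bate et al. (2024) and Bate and Weigt (2025). Lemma 2 is an entropy averaging argument in the spirit of Hochman and Shmerkin (2012), and the Poisson limit for thinnings goes back to Kallenberg (1975).

Section 2 fixes the setting and Section 3 states the results. Section 4 treats examples and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminaries

Let $(S,d)$ be a complete separable metric space, with closed balls $B(x,r)$. The reference measure $\mu$ is a non-zero finite Borel measure without atoms, concentrated on the study region. It stays fixed when we vary the metric.

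### 2.1 Intensity functions and thinning

We use infill asymptotics. For $n\ge1$, let $X_n$ be a simple point process with intensity function $n\rho$ with respect to $\mu$, where $0\le\rho\in L^1(\mu)$. Write $N_n(A)$ for the number of its points in $A$. The *index of dispersion* is
$$D_n=\sup_A\frac{\operatorname{Var}N_n(A)}{\mathbb E N_n(A)},$$
where the supremum is over Borel sets with $\mathbb EN_n(A)>0$. A *$p$-thinning* keeps each point independently with probability $p$.

### 2.2 Voronoi tessellations

Given a finite pattern $\mathbf x$, each $y\in S$ is assigned to the nearest point of $\mathbf x$, its *nucleus*. Ties are resolved in favour of the smallest value of a fixed Borel injection $\theta:S\to[0,1/2]$. The cell $\mathcal V(u;\mathbf x)$ consists of all locations with the same nucleus as $u$. A cell contains a ball around its nucleus, so for the patterns considered here all cells have positive measure almost surely (a.s.).

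### 2.3 Intensity estimation

**Definition 1** (Moradi et al. 2019). Let $X_p^1,\dots,X_p^m$ be conditionally independent $p$-thinnings of $X_n$, and put $t=np$. The *resample-smoothed Voronoi estimator* of $\rho$ is
$$\widehat\rho_n(u)=\frac1m\sum_{i=1}^mY_i(u),\qquad Y_i(u)=\frac1{t\,\mu(\mathcal V(u;X_p^i))},$$
with $Y_i=0$ if $X_p^i$ is empty. For $m=\infty$ we set $\widehat\rho_n=\mathbb E[Y_1\mid X_n]$.

This is the original estimator divided by $n$. Every cell contributes $1/t$ to $\int Y_i\,d\mu$, so
$$\mathbb E\int\widehat\rho_n\,d\mu=\int\rho\,d\mu.\tag{1}$$
We call the estimator *consistent* if $\mathbb E\int|\widehat\rho_n-\rho|\,d\mu\to0$.

Suppose that $X_n$ is Poisson with $\rho\equiv1$, and that the cells are formed with a metric $d'$. Then $b_t^{d'}(u)=\mathbb E\widehat\rho_n(u)$ depends on $n,p,m$ only through $t$. The *integrated absolute bias* is
$$\mathrm{IAB}(t,d')=\int|b_t^{d'}-1|\,d\mu\le\mathbb E\int|\widehat\rho_n-1|\,d\mu .$$

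### 2.4 Rectifiability

Let $\mathcal H^s$ denote Hausdorff measure. A set is *$k$-rectifiable* if countably many Lipschitz images of subsets of $\mathbb R^k$ cover it up to an $\mathcal H^k$-null set. It is *purely $k$-unrectifiable* if it meets each such image in an $\mathcal H^k$-null set.

**Definition 2.** The measure $\mu$ is *rectifiable* if it is concentrated on countably many disjoint sets $K=g(F)$, where $F\subset\mathbb R^k$ is compact, $g$ is bi-Lipschitz and $\mu|_K\ll\mathcal H^k$. The dimension $k\ge1$ may vary with $K$.

This property is unchanged by a bi-Lipschitz change of metric. By Kirchheim (1994, Lemma 4), it holds for $\mathcal H^k$ restricted to a $k$-rectifiable set of finite measure.

A metric space is *doubling* if every ball can be covered by a bounded number of balls of half the radius. All subsets of Euclidean spaces are doubling. The *lower local dimension* of $\mu$ at $x$ is $\liminf_{r\to0}\log\mu(B(x,r))/\log r$.

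We use three standard consequences of the density bounds for a finite Borel measure $\sigma$ on a metric space (Federer 1969, 2.10.19).

- **(D1)** If $\sigma(K)=0$, then $\sigma(B(u,r))=o(r^k)$ for $\mathcal H^k$-almost every (a.e.) $u\in K$.
- **(D2)** If $\mathcal H^s(E)<\infty$, and $\sigma$ and $\mathcal H^s$ have the same null subsets of $E$, then $0<\limsup_{r\to0}r^{-s}\sigma(B(u,r))<\infty$ a.e. on $E$. In particular, the lower local dimension is $s$ a.e. on $E$.
- **(D3)** A set on which the lower local dimension is less than $s$ is $\mathcal H^s$-null.

## 3 Consistency of resample-smoothing

### 3.1 Rectifiable spaces

We start with the positive result.

**Theorem 1.** *Let $\mu$ be rectifiable and $0\le\rho\in L^1(\mu)$. Assume that either*

*(a) $\rho>0$ a.e., or*

*(b) $S$ is geodesic and $\mu(B(x,2r))\le C\mu(B(x,r))$ for some $C$ and all $x,r$.*

*If*
$$np_n\to\infty,\qquad p_n(1+D_n)\to0,\qquad m_n\to\infty,\tag{2}$$
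*where $m_n=\infty$ is allowed, then $\widehat\rho_n$ is consistent.*

Nothing is assumed about the interaction between the points apart from the bound on $D_n$. Poisson, binomial and Hermitian determinantal processes have $D_n\le1$. A process with pair correlation function $g_n$ has
$$D_n\le1+\sup_x\int(g_n(x,y)-1)_+\,n\rho(y)\,\mu(dy).$$
Clustering is thus allowed, provided that $D_n=o(n)$ and the thinning is strong enough.

### 3.2 Unrectifiable spaces

Given a metric $d^+$ with $d\le d^+\le2d$, let
$$\mathcal M=\{d':\ d'\text{ is a metric and }d\le d'\le d^+\},$$
with the topology of pointwise convergence. By the Arzelà–Ascoli theorem, $\mathcal M$ is compact and metrisable. Hence a *residual* subset, i.e. one containing a countable intersection of dense open sets, is dense.

**Theorem 2.** *Let $E\subseteq S$ be a doubling Borel set with $\mu(E)>0$. Assume that either*

*(a) the lower local dimension of $\mu$ is finite and not an integer at every point of $E$, or*

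*(b) $E$ is purely $k$-unrectifiable for some $k\ge1$, $\mathcal H^k(E)<\infty$, and $\mu$ and $\mathcal H^k$ have the same null subsets of $E$.*

*Let $0<\varepsilon\le1$, and let $t_n\to\infty$ with $\sup_nt_{n+1}/t_n<\infty$. Then there are $c>0$ and a metric $d^+$ with $d\le d^+\le(1+\varepsilon)d$ such that*
$$\limsup_{n\to\infty}\mathrm{IAB}(t_n,d')\ge c$$
*for all $d'$ in a residual subset of $\mathcal M$.*

The failure occurs for a constant intensity, and the number of thinnings has no influence on it. The condition on $t_n=np_n$ covers every usual choice, such as $p_n=n^{-a}$ with $0\le a<1$.

### 3.3 A characterisation

Combining the two results gives our main theorem.

**Theorem 3.** *Let $s>0$, and let $\mu$ be the restriction of $\mathcal H^s$ to a Borel set $W$ with $0<\mathcal H^s(W)<\infty$. Assume that $W$ is a countable union of doubling sets, up to a null set. The following are equivalent.*

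*(i) $s$ is an integer and $W$ is $s$-rectifiable.*

*(ii) For every metric bi-Lipschitz equivalent to $d$, the estimator is consistent whenever $\rho>0$ a.e. and (2) holds.*

*(iii) There are $\varepsilon>0$ and $t_n\to\infty$, with $\sup_n t_{n+1}/t_n<\infty$, such that $\mathrm{IAB}(t_n,d')\to0$ for every metric $d'$ with $d\le d'\le(1+\varepsilon)d$.*

The assumption on $W$ is automatic in Euclidean spaces. It also holds in any metric space if $\liminf_{r\to0}r^{-s}\mu(B(u,r))>0$ a.e. Indeed, by (D2), $W$ then splits, up to a null set, into compact sets on which $\mu(B(u,r))$ is uniformly comparable to $r^s$ for small $r$, and such sets are doubling.

## 4 Examples

### 4.1 Windows, networks and surfaces

Part (b) of Theorem 1 covers compact convex windows, connected linear networks with the shortest path distance, and spheres and other compact connected Riemannian manifolds. On these spaces every integrable intensity is estimated consistently, including discontinuous ones and ones that vanish on large regions. No edge correction is needed. Part (a) covers positive intensities on arbitrary bounded windows, on networks with the Euclidean distance, and on unions of rectifiable pieces of different dimensions.

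### 4.2 Two parallel segments

The alternative in Theorem 1 cannot simply be dropped. Let $S=[0,1]\times\{0,1\}$, with Euclidean distance and length measure. Let $\rho=1$ on the lower segment and $\rho=0$ on the upper one. Each cell consists of an interval and its copy on the other segment. The estimate is therefore the same on both segments, and its $L^1$ error is at least $1$.

### 4.3 Fractals

Theorem 2 applies to the Sierpiński gasket and carpet, to the four-corner Cantor set, and to every self-similar measure of non-integer dimension. In the simplest example no change of metric is needed.

**Proposition 1.** *For the middle-third Cantor set, with the Euclidean metric and its natural probability measure, $\liminf_{t\to\infty}\mathrm{IAB}(t,d)>0$.*

### 4.4 A snowflaked interval

With the metric $|x-y|^{1/2}$, the interval $[0,1]$ is purely $2$-unrectifiable, and $\mathcal H^2$ is a multiple of Lebesgue measure. The Voronoi cells are the Euclidean ones, so the estimator is consistent. Hence, in general metric spaces, consistency for a single metric does not imply rectifiability, and the nearby metrics in Theorem 3 are needed.

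## 5 Discussion and future work

Resample-smoothing reduces the variance of the Voronoi estimator, but it cannot remove a bias created by the small-scale geometry of the space. Within the class covered by Theorem 3, this bias vanishes for all nearby metrics exactly when the space is rectifiable. Since the metric is usually a modelling choice, this is the form of consistency that a user would want.

Two questions are left open. First, we do not know whether an unrectifiable set of finite Hausdorff measure in a Euclidean space can give a consistent estimator for the Euclidean metric itself. Proposition 1 settles only one example. Second, our proof of Theorem 2 uses the doubling property to find many suitable pairs of points at a common mass scale, and we do not know whether this assumption can be removed.

## A Appendix

### A.1 Proof of Theorem 1

We drop the index $n$ from $p$, $m$ and $t$. By Jensen's inequality the error for $m=\infty$ is at most the error for any finite $m$, so we assume $m<\infty$. By (1),
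$$\mathbb E\int|\widehat\rho_n-\rho|\,d\mu=2\,\mathbb E\int(\rho-\widehat\rho_n)_+\,d\mu .$$
The last integrand is at most $\rho$. It therefore suffices to prove that
$$\mathbb E\int_K(\rho-\widehat\rho_n)_+\,d\mu\to0\tag{3}$$
for a single compact set $K=g(F)$ as in Definition 2 on which $\rho>0$. Put $r=t^{-1/k}$ and $\nu=\rho\mu$. Let $w$ be the Lebesgue density of the image of $\mu|_K$ under $g^{-1}$, with $w=0$ outside $F$.

**Step 1: the local limit.** For $\mu$-a.e. $u=g(z)\in K$ the following hold.

1. There is a norm $\|\cdot\|$ on $\mathbb R^k$ such that $d(g(z+r\xi),g(z+r\xi'))/r-\|\xi-\xi'\|\to0$, uniformly over bounded $\xi,\xi'\in(F-z)/r$.
2. The point $z$ is a Lebesgue point of $w$ and of $w\cdot(\rho\circ g)$, and $\lambda:=w(z)\rho(u)>0$.
3. $(\mu+\nu)(B(u,r)\setminus K)=o(r^k)$.

The first property is metric differentiability (Kirchheim 1994, Theorem 2). The limiting seminorm is a norm at density points of $F$, because $g$ is bi-Lipschitz. The third property is (D1).

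Fix such a $u$, and put $\psi(x)=(g^{-1}(x)-z)/r$ for $x\in K$. The images of $t\mu|_K$ and $t\nu|_K$ under $\psi$ have densities that converge in $L^1_{\rm loc}$ to the constants $w(z)$ and $\lambda$.

Let $h_1,h_2\ge0$ be continuous functions with compact support, and put $H=2-e^{-h_1}-e^{-h_2}$. Then
$$\mathbb E\Big[\exp\Big\{-\sum_{i=1}^2\sum_{x\in X_p^i\cap K}h_i(\psi(x))\Big\}\,\Big|\,X_n\Big]=e^{-(1+O(p))Z},\qquad Z=p\sum_{x\in X_n\cap K}H(\psi(x)).$$
We have $\mathbb EZ\to\lambda\int H$. Moreover $Z=p\int_0^2N_n(\{H\circ\psi>a\})\,da$, so Minkowski's inequality gives
$$\operatorname{Var}Z\le4pD_n\,t\nu(\{H\circ\psi>0\})\to0.$$
Hence $\psi(X_p^1\cap K)$ and $\psi(X_p^2\cap K)$ converge jointly in distribution to two independent Poisson processes with intensity $\lambda$.

**Step 2: a truncated estimator.** Fix $L,M>0$. For a thinning $X_p$, write $Y$ for its estimate and $\mathcal V(u)$ for its cells. Put
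$$K_L=\{y\in K:d(y,X_p)\le Lr\},\qquad \widetilde Y(u)=\mathbf 1_{K_L}(u)\min\Big\{M,\frac1{t\mu(\mathcal V(u)\cap K\cap B(u,2Lr))}\Big\}.$$
The variable $\widetilde Y(u)$ is determined by $X_p\cap B(u,5Lr)$. By property 3, this set is contained in $K$ with probability tending to one.

Realise the convergence of Step 1 almost surely, and let $\Pi$ be one of the limiting processes. Spheres of a norm are Lebesgue null. Thus, a.s., the origin and Lebesgue-a.e. location have a unique nearest point in $\Pi$, and no point of $\Pi$ has norm $L$. Properties 1 and 2 and dominated convergence show that $\widetilde Y(u)$ converges in distribution, jointly for two thinnings, to independent copies of
$$Y_*=\mathbf 1\{\Pi\cap B_L\neq\emptyset\}\min\Big\{M,\frac1{w(z)\,|\mathcal C\cap B_{2L}|}\Big\}.$$
Here $B_L$ is the centred ball of the norm, $|\cdot|$ is Lebesgue measure, and $\mathcal C$ is the cell of $\Pi$ that contains the origin.

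The average $\overline Y(u)$ of $\widetilde Y(u)$ over the $m$ thinnings has variance at most $M^2/m+o(1)$. Consequently
$$\overline Y(u)\to\mathbb EY_*\ \text{ in }L^2,\qquad \mathbb P(u\notin K_L)\to e^{-\lambda|B_L|}.\tag{4}$$

Let $\mathcal C_0$ be the cell of the origin in $\Pi\cup\{0\}$, which has positive and finite volume. The Mecke formula and translation invariance give
$$\mathbb E|\mathcal C|^{-1}=\lambda\,\mathbb E\int\frac{\mathbf 1\{-\xi\in\mathcal C_0\}}{|\mathcal C_0|}\,d\xi=\lambda .$$
Therefore
$$\lim_{M\to\infty}\lim_{L\to\infty}\mathbb EY_*=\lambda/w(z)=\rho(u).\tag{5}$$

**Step 3: case (a).** Put $J(u)=\mathbf 1_{K_L}(u)\,\mu(\mathcal V(u)\setminus K_L)/\mu(\mathcal V(u))$. If $u\in K_L$, then $\mathcal V(u)\cap K_L\subseteq K\cap B(u,2Lr)$. It follows that
$$Y\ge(1-J)\widetilde Y\ge\widetilde Y-MJ\quad\text{on }K.$$
A cell that meets $K_L$ has its nucleus within distance $Lr$ of $K$. Integrating cell by cell, we obtain
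$$\int_K J\,d\mu\le\mu(K\setminus K_L)+\mu\{y\notin K:\ d(y,K)\le d(y,X_p)+Lr\}.$$

Since $\rho>0$ a.e., every ball $B$ of positive radius centred in the support of $\mu$ has $\nu(B)>0$. By Chebyshev's inequality,
$$\mathbb P(X_p\cap B=\emptyset)=\mathbb E(1-p)^{N_n(B)}\le\frac{4D_n}{n\nu(B)}+e^{-t\nu(B)/2}\to0.$$
Thus $d(y,X_p)\to0$ in probability for a.e. $y$. As $K$ is closed, the second term in the bound for $\int_K J\,d\mu$ tends to zero in mean. Together with (4), this gives
$$\limsup_n\mathbb E\int_K(\rho-\widehat\rho_n)_+\,d\mu\le\int_K\big[(\rho-\mathbb EY_*)_++Me^{-\lambda|B_L|}\big]\,d\mu,$$
where $Y_*$, $\lambda$ and $B_L$ depend on the point of integration. Letting $L\to\infty$ and then $M\to\infty$ proves (3), by (5) and dominated convergence.

**Step 4: case (b).** Let $A$ be the event that some $y'\in B(u,2Lr)$ has $d(y',X_p)\ge Lr$. Suppose that $u\in K_L$ and that $\mathcal V(u)$ contains a point $y\notin B(u,2Lr)$. On a geodesic from the nucleus to $y$, the point at distance $Lr$ from the nucleus is such a $y'$, so $A$ occurs. Outside $A$ the cell is therefore contained in $B(u,2Lr)$, and
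$$Y(u)\ge\widetilde Y(u)-M\mathbf 1_A-M^2\,t\mu(B(u,2Lr)\setminus K).$$
The last term tends to zero by property 3.

By the doubling of $\mu$ and properties 2 and 3, every point of $B(u,2Lr)$ is within distance $o(r)$ of $K$. Choose a set that is $L/4$-dense in $B_{3L}$, with cardinality $C_k$ depending only on $k$. For large $n$, the event $A$ forces the ball of radius $L/2$ around one of these points to miss $\psi(X_p\cap K)$. Hence $\limsup_n\mathbb P(A)\le C_ke^{-\lambda|B_{L/2}|}$. Now (4) and (5) give $\mathbb E(\rho(u)-\widehat\rho_n(u))_+\to0$, and (3) follows by dominated convergence. ∎

### A.2 Auxiliary results for Theorem 2

Throughout this subsection the assumptions of Theorem 2 hold.

A *fragment* is a Lipschitz map $\gamma$ from a compact subset of $\mathbb R$ into $S$. Its speed $|\gamma'|(\tau)=\lim_{\tau'\to\tau}d(\gamma(\tau),\gamma(\tau'))/|\tau-\tau'|$ exists a.e. An *Alberti representation* expresses a measure, up to absolute continuity, as a mixture of length measures on fragments. We need this notion only to connect the following three results.

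- **(F1)** (Bate et al. 2024, Definition 1.3 and Theorems 1.2 and 5.5.) Let $E$ be a compact metric space of finite Hausdorff dimension with a non-zero finite measure $\mu$. There are a Borel set $U$ of positive measure, an integer $q\ge0$ and a Lipschitz map $\varphi:E\to\mathbb R^q$ such that $\mu|_U$ has $q$ $\varphi$-independent Alberti representations. There are also norms $|\cdot|_x$ on $(\mathbb R^q)^*$, measurable in $x\in U$, with the following property. For every 1-Lipschitz $f$ there are linear forms $d_xf$, with $|d_xf|_x\le1$ a.e., and a $\mu$-null set such that $(f\circ\gamma)'=d_\gamma f\,((\varphi\circ\gamma)')$ a.e. along every bi-Lipschitz fragment in $U$ that avoids the null set.
- **(F2)** (De Philippis and Rindler 2016; see Bate 2020, Section 2.2.) If $\mu|_U$ has $q$ $\varphi$-independent Alberti representations, then its image under $\varphi$ is absolutely continuous on $\mathbb R^q$.
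- **(F3)** (Bate and Weigt 2025, Theorem 1.1.) If $\mathcal H^k(U)<\infty$ and $\mathcal H^k|_U$ has $k$ independent Alberti representations, then $U$ is $k$-rectifiable. This was known earlier under positive lower density (Bate and Li 2017) and in Euclidean spaces (Bate 2020).

The first lemma says that curves see fewer dimensions than the measure does.

**Lemma 1.** *There are a compact set $K\subseteq E$ with $\mu(K)>0$, a Lipschitz map $\varphi:S\to\mathbb R^q$, and constants $s>q$ and $C$ such that*

*(i) $\mu(B(z,r))\le Cr^s$ for all $z\in K$ and $r>0$;*

*(ii) $|\gamma'|\le|(\varphi\circ\gamma)'|$ a.e. for every fragment $\gamma$ in $K$.*

*Proof.* We may shrink $E$, so assume that it is compact. In case (a), assume also that the lower local dimension on $E$ lies in $(s,s')$, where $k<s<s'<k+1$ for an integer $k\ge0$. A doubling space has finite Hausdorff dimension, so (F1) applies. By (F2), $U$ has Hausdorff dimension at least $q$.

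In case (a), (D3) gives $q\le k<s$. In case (b) we get $q\le k$, and (F3) excludes $q=k$. We then choose $s\in(q,k)$, and note that the lower local dimension is $k$ a.e. by (D2). In both cases, $\sup_rr^{-s}\mu(B(z,r))<\infty$ for a.e. $z\in U$.

Apply (F1) to the functions $f_i=d(\cdot,z_i)$, where $(z_i)$ is dense in $E$. Choose a compact set $K\subseteq U$ of positive measure that avoids all the exceptional null sets, on which (i) holds, and on which the Euclidean norm is at most $C|\cdot|_x$. We have $|\gamma'|=\sup_i|(f_i\circ\gamma)'|$ a.e. (Ambrosio and Tilli 2004, Theorem 4.1.6). Hence $|\gamma'|\le C|(\varphi\circ\gamma)'|$ a.e. for bi-Lipschitz fragments in $K$.

The same bound holds for every fragment in $K$. Indeed, up to a null set, the set where its speed is positive is a countable union of compact sets on which it is bi-Lipschitz (Kirchheim 1994, Lemma 4). Finally, multiply $\varphi$ by $C$ and extend it to $S$. ∎

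Multiplying $\mu$ by a constant only rescales $t$ and the IAB, so we assume from now on that $\mu(K)=1$. Choose $\alpha\in(0,1]$ with $\alpha\max\{1,\operatorname{Lip}\varphi\}\le\varepsilon$, and define
$$d^-(x,y)=d(x,y)+\alpha|\varphi(x)-\varphi(y)|,\qquad d^+=\max\{d^-,(1+\alpha)d\},\qquad\eta=\alpha/32 .$$
Then $d^+\le(1+\varepsilon)d\le2d$. This $d^+$ defines $\mathcal M$. All balls below are taken with respect to $d$.

Next we find many pairs of points that $\varphi$ hardly separates, all at the same mass scale.

**Lemma 2.** *There are $\beta,\Lambda,\kappa>0$ with the following property. For every $\delta>0$ there are arbitrarily large $n$ such that, with $t=t_n$, one can find at least $\kappa t$ pairs $a_i,a_i'\in K$, at distances $\ell_i=d(a_i,a_i')\in(0,\delta]$, for which*

*(i) $|\varphi(a_i)-\varphi(a_i')|\le\ell_i/4$;*

*(ii) the balls $B(a_i,\eta\ell_i)$ and $B(a_i',\eta\ell_i)$ have measure at least $2\beta/t$;*

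*(iii) the balls $B(a_i,5\ell_i)$ are disjoint and have measure at most $\Lambda/t$.*

*Proof.* It suffices to find arbitrarily large real $t$ with these properties. The first $t_n\ge t$ is at most a fixed multiple of $t$, so the same pairs serve for $t_n$ after adjusting $\Lambda$ and $\kappa$.

Let $\lambda\in(0,1/2)$ be a small constant. Below, $C$ denotes constants that do not depend on $\lambda$ or $j$. Let $\mathcal P_j$ be the Voronoi partition of $K$ generated by a maximal $\lambda^j/2$-separated subset. Each $Q\in\mathcal P_j$ has a centre $z_Q$ and diameter at most $\lambda^j$. Since $K$ is doubling, there is $D$ such that a set of diameter $R\ge\lambda^j$ meets at most $C(R/\lambda^j)^D$ cells of $\mathcal P_j$.

Call a cell $Q\in\mathcal P_j$ of positive measure *rich* if it contains points $a,a'$ such that
$$\ell=d(a,a')\ge\lambda^{j+1}/\eta,\qquad|\varphi(a)-\varphi(a')|\le\ell/4,$$
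and both $Q\cap B(a,\lambda^{j+1})$ and $Q\cap B(a',\lambda^{j+1})$ have measure at least $\lambda^{D+1}\mu(Q)$.

*Rich cells are frequent.* The partition $\mathcal P_{j+1}$ cuts $Q$ into at most $C\lambda^{-D}$ pieces. Call a piece heavy if its measure is at least $\lambda^{D+1}\mu(Q)$. The other pieces carry a fraction at most $C\lambda$ of $\mu(Q)$.

Suppose that $Q$ is not rich. Choose a point in each heavy piece, and cover $\varphi(Q)$ by $C\lambda^{-q}$ sets of diameter $\lambda^{j+1}$. Chosen points whose images lie in the same set are within $\lambda^{j+1}/\eta$ of each other, so there are at most $C$ of them. Thus $Q$ has at most $C\lambda^{-q}$ heavy pieces. The entropy of $\mathcal P_{j+1}$ conditionally on $Q$ is then at most
$$\log2+\log(C\lambda^{-q})+C\lambda\log(C\lambda^{-D})\le q\log(1/\lambda)+C.$$
For a rich cell it is at most $D\log(1/\lambda)+C$.

Let $w_j$ be the total measure of the rich cells of $\mathcal P_j$, and let $\mathrm H$ denote entropy with respect to $\mu|_K$. By Lemma 1(i), for $J>J_0$,
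$$sJ\log(1/\lambda)-C\le \mathrm H(\mathcal P_J)\le \mathrm H(\mathcal P_{J_0})+\sum_{j=J_0}^{J-1}\big[(q+Dw_j)\log(1/\lambda)+C\big].$$
Fix $\lambda$ so small that the last constant is at most $\frac13(s-q)\log(1/\lambda)$. Then, for every $J_0$ and all sufficiently large $J$,
$$\sum_{j=J_0}^{J-1}w_j\ge\frac{(s-q)J}{2D}.$$

*A common mass scale.* The balls $B(z_Q,20\lambda^j)$, $Q\in\mathcal P_j$, have bounded overlap. So the cells of $\mathcal P_j$ with $\mu(B(z_Q,20\lambda^j))>\Lambda_0\mu(Q)$ have total measure at most $C\mu(S)/\Lambda_0$. For $j<J$, the cells of $\mathcal P_j$ with $\mu(Q)<\lambda^{(D+1)J}$ have total measure at most $C\lambda^J$.

Fix $\Lambda_0$ large and discard both kinds of cells. The measures of the remaining rich cells, over all levels $J_0\le j<J$, still sum to at least a fixed multiple of $J$. These measures lie in $O(J)$ dyadic ranges. Hence, for some $t$, the family $\mathcal Q$ of remaining rich cells with $1/t\le\mu(Q)\le2/t$ satisfies
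$$\sum_{Q\in\mathcal Q}\mu(Q)\ge c_1,$$
where $c_1>0$ does not depend on $J_0$ or $J$. By Lemma 1(i), $t\to\infty$ as $J_0\to\infty$.

*Disjointness.* Suppose that $z$ lies in a cell of $\mathcal Q$ of level $j$. Then $\mu(B(z,\lambda^j))\le2\Lambda_0/t$. One of the points $a,a'$ is at distance more than $2\lambda^{j+1}$ from $z$, so the annulus $B(z,\lambda^j)\setminus B(z,\lambda^{j+1})$ has measure at least $\lambda^{D+1}/t$. These annuli are disjoint for different $j$. Thus $z$ lies in at most $2\Lambda_0\lambda^{-D-1}$ cells of $\mathcal Q$, and the union of $\mathcal Q$ has measure at least a fixed $c_2>0$.

Select cells of $\mathcal Q$ greedily, from coarse levels to fine, so that the balls $B(z_Q,6\lambda^j)$ are disjoint. The balls $B(z_Q,20\lambda^j)$ of the selected cells cover the union of $\mathcal Q$, so at least $c_2t/(2\Lambda_0)$ cells are selected. Their pairs $(a,a')$ satisfy (i)–(iii) with $2\beta=\lambda^{D+1}$ and $\Lambda=2\Lambda_0$, and $\ell\le\lambda^{J_0}\le\delta$ for large $J_0$. ∎

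For the pairs just found, $d^-$ is smaller than $d^+$ by a fixed factor. The next lemma shows that this room is available near every metric in $\mathcal M$.

**Lemma 3.** *Every non-empty open set $O\subseteq\mathcal M$ contains a metric $d_1$ such that, for some $\sigma,\delta>0$,*
$$d_1\le(1-\sigma)d^+,\qquad d_1(x,y)\le d^-(x,y)\ \text{ whenever }x,y\in K\text{ and }d(x,y)\le\delta .$$

*Proof.* Call a step from $x$ to $y$ *short* if $x,y\in K$ and $d(x,y)\le\delta$. Let a short step cost $d^-(x,y)$ and any other step cost $d^+(x,y)$. Let $c_\delta(x,y)$ be the infimum of the total costs of finite chains from $x$ to $y$. This is a metric with $d^-\le c_\delta\le d^+$, and it increases as $\delta\downarrow0$. We claim that its limit is $d^+$.

Fix $x,y$ and put $L=\lim_{\delta\downarrow0}c_\delta(x,y)$. Take chains for a sequence $\delta\to0$ whose costs tend to $L$. Deleting an intermediate point outside $K$ does not increase the cost, so we may assume that the chains lie in the compact set $K\cup\{x,y\}$. Label each chain point by the cost accumulated so far.

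Along a subsequence, the labelled chains converge in Hausdorff distance to the graph of a map $\gamma:T\to K\cup\{x,y\}$. Here $T\subseteq[0,L]$ is compact, $\gamma(0)=x$, $\gamma(L)=y$, and $\gamma$ is 1-Lipschitz for $d^-$. Each component $(\tau,\tau')$ of $[0,L]\setminus T$ is a limit of single steps. These steps are eventually not short, because short steps cost at most $2\delta$. Hence $d^+(\gamma(\tau),\gamma(\tau'))=\tau'-\tau$.

Let $f(\tau)=d^+(x,\gamma(\tau))$ on $T$, and interpolate $f$ affinely across the gaps. Then $f$ is Lipschitz, with slope at most one on the gaps. At a.e. point of $T$, the speeds $v=|\gamma'|$ and $v_\varphi=|(\varphi\circ\gamma)'|$ satisfy $v+\alpha v_\varphi\le1$. They also satisfy $v\le v_\varphi$, by Lemma 1(ii) and because $v=0$ a.e. on $\gamma^{-1}(\{x,y\})$. Therefore
$$|f'|\le\max\{v+\alpha v_\varphi,(1+\alpha)v\}\le1 .$$
So $d^+(x,y)=f(L)\le L$, which proves the claim.

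Now take $d_0\in O$. There are a finite set $Z$ and $\sigma\in(0,\alpha/4]$ such that $O$ contains every metric in $\mathcal M$ that lies between $(1-2\sigma)d_0$ and $d_0$ on $Z\times Z$. By the claim, we can choose $\delta$ with $(1-2\sigma)d_0\le(1-\sigma)c_\delta$ on $Z\times Z$. For each $z\in Z$, extend $(1-2\sigma)d_0(z,\cdot)$ from $Z$ to a function $g_z$ on $S$ that is $(1-\sigma)$-Lipschitz for $c_\delta$. The metric
$$d_1(x,y)=\max\Big\{d(x,y),\ \max_{z\in Z}|g_z(x)-g_z(y)|\Big\}$$
lies between $(1-2\sigma)d_0$ and $d_0$ on $Z\times Z$. It is at most $\max\{d,(1-\sigma)c_\delta\}$, which gives both stated inequalities. ∎

The last lemma shows that a wide class of tie-breaking rules can be imitated by genuine metrics. Let $d_2\in\mathcal M$. Let $G\ge0$ be a bounded symmetric Borel function on $S\times S$ such that $G(y,\cdot)$ is injective for every $y$. Write $x\prec_yx'$ if
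$$d_2(y,x)<d_2(y,x'),\quad\text{or}\quad d_2(y,x)=d_2(y,x')\ \text{ and }\ G(y,x)<G(y,x').$$
Assign each $y$ to its $\prec_y$-first point in a Poisson process with intensity measure $t\mu$. Define $Y^G$ from the resulting cells as in Definition 1, and put $b^G=\mathbb EY^G$.

**Lemma 4.** *Suppose that $d_2\le(1-\sigma)d^+$ for some $\sigma>0$. For fixed $t$ and any $\zeta>0$, every neighbourhood of $d_2$ contains a non-empty open set of metrics $d'$ with $\int|b_t^{d'}-b^G|\,d\mu<\zeta$.*

*Proof.* Put
$$\Psi(d')=\mu^{\otimes3}\{(y,x,x'):\ x\prec_yx',\ d'(y,x)\ge d'(y,x')\}.$$
By Fatou's lemma $\Psi$ is upper semicontinuous, so the sets $\{\Psi<\zeta'\}$ are open.

Suppose that $\Psi(d^{(l)})\to0$, and pass to a subsequence along which these numbers are summable. By the Borel–Cantelli lemma and Fubini's theorem, a.s., the $d^{(l)}$-nucleus of $\mu$-a.e. $y$ is eventually its $\prec_y$-first point. The cell measures then converge, so the estimates converge to $Y^G$ a.e. with respect to $\mathbb P\otimes\mu$. All of them have integral $\mu(S)$, and Scheffé's lemma gives convergence in $L^1$. Hence, for some $\zeta'>0$, the bound $\Psi(d')<\zeta'$ implies $\int|b_t^{d'}-b^G|\,d\mu<\zeta$. It remains to construct $d^{(l)}\in\mathcal M$ with $d^{(l)}\to d_2$ and $\Psi(d^{(l)})\to0$.

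The diagonal is $\mu^{\otimes2}$-null. We can therefore choose symmetric Lipschitz functions $0\le G_l\le\sup G$ that converge to $G$ a.e. and vanish where $d\le r_l$, for some $r_l\downarrow0$. Put
$$e_l=C_l\min\{d,r_l/2\}+G_l,$$
where $C_l$ exceeds both $2\sup G/r_l$ and the Lipschitz constant of $G_l$ in each variable.

We check that $e_l(x,z)\le e_l(x,y)+e_l(y,z)$. This is clear if $d(x,z)\le r_l$, since then $G_l(x,z)=0$. Otherwise we may assume by symmetry that $d(x,y)>r_l/2$. In that case
$$e_l(x,z)-e_l(x,y)=G_l(x,z)-G_l(x,y)\le C_l\min\{d(y,z),r_l/2\}\le e_l(y,z).$$
So $e_l$ is a bounded metric, and $e_l\le2C_ld$.

Choose $\tau_l>0$ with $2C_l\tau_l\le\sigma$ and $\tau_l\sup e_l\to0$. Then $d^{(l)}=d_2+\tau_le_l$ belongs to $\mathcal M$ and converges uniformly to $d_2$. Consider a triple of distinct points with $x\prec_yx'$. If $d_2(y,x)<d_2(y,x')$, the same inequality eventually holds for $d^{(l)}$. If the two distances are equal, then for large $l$
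$$d^{(l)}(y,x')-d^{(l)}(y,x)=\tau_l\big(G_l(y,x')-G_l(y,x)\big),$$
which is eventually positive for a.e. such triple. Hence $\Psi(d^{(l)})\to0$. ∎

### A.3 Proof of Theorem 2

Fix a non-empty open set $O\subseteq\mathcal M$ and an integer $n_0$. We shall find $n\ge n_0$ and a non-empty open subset of $O$ on which $\mathrm{IAB}(t_n,\cdot)>c$, where $c>0$ depends on neither $O$ nor $n_0$. It follows that, for each $n_0$, the metrics with $\sup_{n\ge n_0}\mathrm{IAB}(t_n,\cdot)>c$ contain a dense open set. This proves the theorem.

Take $d_1\in O$ and $\delta$ from Lemma 3. Then take $t=t_n$, with $n\ge n_0$, and the pairs of Lemma 2, with $\max_i\ell_i\le\delta$ as small as required below. Put
$$A_i=B(a_i,\eta\ell_i),\qquad T_i=B(a_i',\eta\ell_i),\qquad B_i=B(a_i,5\ell_i),\qquad h_i=(1+\alpha/2)\ell_i .$$

**Step 1: creating ties.** By Lemma 2(i) and Lemma 3, $d_1(a_i,a_i')\le(1+\alpha/4)\ell_i$. Since $d_1\le2d$, it follows that
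$$d_1\le(1+\alpha/4+4\eta)\ell_i<h_i\quad\text{on }A_i\times T_i .$$
Define $f_i=\min\{h_i,(1+3\alpha/4)\,d(\cdot,A_i)\}$. This function vanishes on $A_i$ and equals $h_i$ outside $B_i$. It also equals $h_i$ on $T_i$, because $(1+3\alpha/4)(1-2\eta)\ge1+\alpha/2$. Let
$$d_2(x,y)=\max\Big\{d_1(x,y),\ \max_i|f_i(x)-f_i(y)|\Big\}.$$
The balls $B_i$ are disjoint, so
$$d_2=h_i\quad\text{on }A_i\times T_i .\tag{6}$$
Moreover, $d\le d_2\le(1-\sigma')d^+$ for some $\sigma'>0$, since $d^+\ge(1+\alpha)d$. Also $0\le d_2-d_1\le\max_ih_i$, so $d_2\in O$ if the $\ell_i$ are small enough.

**Step 2: breaking the ties.** Split $A_i$ into Borel sets $A_i^0,A_i^1$ of equal measure, and split $T_i$ likewise into $T_i^1,T_i^2$. Each part has measure at least $\beta/t$. For an array $\omega=(\omega_{ij})$ of zeros and ones, $j=1,2$, define a symmetric function by
$$G_0(x,y)=G_0(y,x)=\begin{cases}3j,&x\in A_i^0,\ y\in T_i^j,\\ 3j+1-2\omega_{ij},&x\in A_i^1,\ y\in T_i^j,\end{cases}$$
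and $G_0=0$ elsewhere. Put $G(x,y)=G_0(x,y)+\theta(x)+\theta(y)$, and write $Y^\omega$ and $b^\omega$ for $Y^G$ and $b^G$. A location $y$ thus orders the points first by $d_2$, then by $G_0$, and then by $\theta$.

The order used by a location $y\notin\bigcup_iT_i$ does not depend on $\omega$. This needs checking only for $y\in A_i^1$. For such $y$, the function $G_0(y,\cdot)$ equals $2$ or $4$ throughout $T_i^1$, equals $5$ or $7$ throughout $T_i^2$, and is $0$ elsewhere, so the order is the same in all cases.

The order used by $y\in T_i^j$ depends only on $\omega_{ij}$. By (6), changing $\omega_{ij}$ from $0$ to $1$ moves the points of $A_i^1$ from just behind those of $A_i^0$ to just ahead of them. Hence $y$ either keeps its nucleus, or passes from a nucleus in $A_i^0$ to one in $A_i^1$.

Now fix the Poisson pattern, a location $u\in A_i$, and all coordinates of $\omega$ except $\omega_{i1}$ and $\omega_{i2}$. The nucleus of $u$ is then fixed, and its cell can only gain or only lose when these two coordinates increase. For a non-empty pattern this gives
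$$Y^\omega(u)=\frac1{v_0+\omega_{i1}\delta_1+\omega_{i2}\delta_2},\qquad\delta_1\delta_2\ge0,$$
where $v_0,\delta_1,\delta_2$ do not depend on $(\omega_{i1},\omega_{i2})$. Let $\Delta_i$ denote the mixed difference in these two coordinates, that is, the values at $(1,1)$ and $(0,0)$ minus the values at $(1,0)$ and $(0,1)$. Then
$$\Delta_iY^\omega(u)=\int_0^1\!\!\int_0^1\frac{2\delta_1\delta_2}{(v_0+\xi_1\delta_1+\xi_2\delta_2)^3}\,d\xi_1\,d\xi_2\ge0.\tag{7}$$
For the empty pattern the mixed difference is zero.

**Step 3: a lower bound.** Let the $\omega_{ij}$ be independent fair bits, independent of the Poisson process. Let $E_i$ be the event that $B_i$ contains exactly two Poisson points, one in $A_i^0$ and one in $A_i^1$. By Lemma 2,
$$\mathbb P(E_i)\ge\pi_0:=\beta^2e^{-\Lambda}.$$

Points outside $B_i$ are at $d_2$-distance more than $3\ell_i$ from $A_i\cup T_i$, whereas $d_2\le h_i\le3\ell_i/2$ on $A_i\times(A_i\cup T_i)$. So, on $E_i$, every location in $A_i\cup T_i$ is assigned to one of the two points. All of $T_i^j$ changes hands when $\omega_{ij}$ changes, and therefore $|\delta_j|=t\mu(T_i^j)\ge\beta$.

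On $E_i$, let $v_i$ be $t$ times the total measure of the two cells. It does not depend on $(\omega_{i1},\omega_{i2})$, and $\sum_iv_i\mathbf 1_{E_i}\le t\mu(S)$. With $H=2\mu(S)/(\pi_0\kappa)$, Markov's inequality gives
$$\sum_i\mathbb P(E_i,\ v_i\le H)\ge\pi_0\kappa t-\frac{t\mu(S)}H=\frac{\pi_0\kappa t}2 .$$
On $E_i\cap\{v_i\le H\}$, the right-hand side of (7) is at least $2\beta^2/H^3$ for every $u\in A_i$.

The mixed difference of a constant is zero, so $\Delta_ib^\omega$ is at most the sum of the four values of $|b^\omega-1|$. The sets $A_i$ are disjoint and have measure at least $2\beta/t$. Using (7), we obtain
$$\mathbb E_\omega\int|b^\omega-1|\,d\mu\ \ge\ \frac14\sum_i\int_{A_i}\mathbb E\,\Delta_iY^\omega\,d\mu\ \ge\ \frac14\cdot\frac{2\beta}t\cdot\frac{2\beta^2}{H^3}\cdot\frac{\pi_0\kappa t}2=\frac{\pi_0\kappa\beta^3}{2H^3}=:2c .$$
The constant $c$ depends on neither $O$ nor $n_0$. For some $\omega$ we have $\int|b^\omega-1|\,d\mu\ge2c$. Lemma 4, with $\zeta=c$, now gives a non-empty open subset of $O$ on which $\mathrm{IAB}(t,\cdot)>c$. ∎

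### A.4 Proof of Theorem 3

If (i) holds, then $\mu$ is rectifiable for every bi-Lipschitz equivalent metric, and Theorem 1(a) gives (ii). Applying (ii) to Poisson processes with $\rho\equiv1$, $p_n=n^{-1/2}$ and $m_n=n$ gives (iii).

Suppose that (i) fails. If $s$ is not an integer, then by (D2) some doubling set of positive measure satisfies condition (a) of Theorem 2. If $s$ is an integer, then $W$ has a purely $s$-unrectifiable Borel subset of positive measure, and a doubling part of it satisfies condition (b). In both cases Theorem 2 shows that (iii) fails. ∎

### A.5 Proof of Proposition 1

Fix $T\ge2$ and $\gamma\in(0,1/4]$. For large $t$, choose $j\ge1$ with $\tau=t2^{-j}\in[T,2T)$. Let $I$ be an interval of the $j$th stage of the construction that is the right child of its parent, and let $I'$ be its sibling. The gap between them has the same length as $I$.

Let $a$ be the left endpoint of $I$, and put $F(x)=t\mu([a,x])$. Under $F$, the Poisson points in $I$ become a unit-rate process on $[0,\tau]$, which we extend to the half-line. Let $\Gamma_1<\Gamma_2$ be its first two points. Their joint density at $(y_1,y_2)$ is $e^{-y_2}$, and $\mathbb E\Gamma_2^{-1}=1$.

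Take $u\in I$ with $F(u)\le\gamma$. Suppose that $I'$ contains a Poisson point and that $\gamma<\Gamma_1<\Gamma_2<T$. Let $x_1<x_2$ be the first two Poisson points in $I$. Then $u$ has nucleus $x_1$, and the cell of $x_1$ contains no point of the Cantor set to the left of $a$. Hence
$$Y(u)=\frac1{F((x_1+x_2)/2)}\ge\frac1{\Gamma_2}.$$

Let $[a,a+L]$ be the construction interval with $\kappa:=F(a+L)\in[1,2)$. The event
$$\{\gamma<\Gamma_1<\kappa/2,\ \ 3\kappa/4<\Gamma_2<\kappa\}$$
has probability at least $e^{-2}/16$. On this event $x_1\le a+L/3$ and $x_2\le a+L$, so the midpoint is at most $a+2L/3$ and $F((x_1+x_2)/2)\le\kappa/2$. Consequently
$$Y(u)-\frac1{\Gamma_2}\ge\frac2\kappa-\frac4{3\kappa}\ge\frac13 .$$
The points in $I'$ are independent of those in $I$, so
$$b_t^d(u)\ge(1-e^{-T})\Big(\mathbb E\big[\Gamma_2^{-1};\ \Gamma_1>\gamma,\ \Gamma_2<T\big]+\frac{e^{-2}}{48}\Big).$$
Fix $T$ large and $\gamma$ small, so that the right-hand side exceeds $1+1/400$. The locations $u$ considered, over all choices of $I$, have total measure $\gamma/(2\tau)\ge\gamma/(4T)$. Therefore $\mathrm{IAB}(t,d)\ge\gamma/(1600\,T)$ for all large $t$. ∎
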